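\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\FF}{\mathbb F}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\SubOpt}{\mathrm{SubOpt}}
\newcommand{\agr}{\mathrm{agr}}

\title{The Memory Complexity of Zero-Shot Generalization\\ in Offline Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

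\begin{abstract}
We ask how much an offline reinforcement learning (RL) agent must remember about its training environments to achieve zero-shot generalization (ZSG). For tabular environments with $S$ states, $A$ actions and horizon $H\gtrsim\log(SA)$, the answer for one pass and constant relative accuracy is $\widetilde\Theta(S^2AH^2)$ bits. This is the size of about $SH$ Q-tables. With less memory, $2^{\Omega(H)}$ environments are needed, although $O(SH\log A)$ suffice statistically. This holds even if every training environment is deterministic and fully revealed, and one policy is optimal in all of them. With $p\le S$ passes, $\Omega(S^2AH^2/p)$ bits are needed. Hence no one-pass model-free algorithm achieves ZSG with polynomially many environments. The proof develops a memory--sample lower bound for problems in which each sample depends on few coordinates of the unknown. On our instance it exceeds by a factor $\widetilde\Omega(S)$ what the two-source extractor criterion can give.
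\end{abstract}

\section{Introduction}

In offline RL with zero-shot generalization (ZSG), an agent receives datasets from $n$ random environments and must output one policy that is good on a fresh environment. Wang, Yang, Lui and Zhou \cite{wang} proposed two algorithms for this task. The first, PERM, keeps a model of every training environment. They observe that this is impractical for large $n$, and ask for a model-free alternative. Their second algorithm, PPPO, visits each environment once and only needs to carry a policy from one to the next. They also consider merging the environments into a few models.

For a single tabular Markov decision process (MDP), such savings are nearly free. Variants of Q-learning store $O(SAH)$ numbers and have near-optimal sample complexity, both online \cite{zhang} and offline \cite{shi}. It is not clear whether the same is true when the dynamics change from one environment to the next. This leads to the question:
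\begin{center}
\emph{How much of its training environments must an agent remember in order to generalize?}
\end{center}
We answer it up to logarithmic factors. Our results are the following (see Table~\ref{tab}).
\begin{itemize}
\item We show that PPPO can converge to the worst policy on an instance with two contexts and $H=2$. The guarantee stated for it in \cite{wang} therefore fails when the dynamics vary.
\item We give a one-pass variant of PERM that uses $O(S^2AH^2\log S\log A)$ bits.
\item Our main result is that every one-pass learner needs $\Omega(S^2AH^2)$ bits or $2^{\Omega(H)}$ environments. A tabular algorithm is usually called model-free if its memory is $o(S^2AH)$ \cite{strehl,jin}, so ZSG separates model-free from unrestricted learning exponentially. The bound extends to many passes.
\end{itemize}

\begin{table}[t]
\centering
\caption{Memory for a ZSG gap of $H/10$ from at most $2^{c_0H}$ environments, with $p\le S$ passes.}\label{tab}
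\begin{tabular}{|l|c|c|}
\hline
\textbf{Result} & \textbf{Bits} & \textbf{Status}\\ \hline
PERM \cite{wang}, with $n$ tabular models & $\widetilde O(nS^2AH)$ & sufficient\\
PPPO \cite{wang} & $\widetilde O(SAH)$ & fails (Proposition~\ref{prop:pppo})\\
Sketched PERM (Theorem~\ref{thm:upper}) & $O(S^2AH^2\log S\log A)$ & sufficient\\ \hline
Reduction from parity \cite{abbasi,raz16,passes} & $\Omega(H^2/p)$ & necessary\\
Theorem~\ref{thm:lower} & $\Omega(S^2AH^2/p)$ & necessary\\ \hline
\end{tabular}
\end{table}

\noindent\textbf{Notation}
We write $[n]=\{1,\dots,n\}$ and $(i,n]=\{i+1,\dots,n\}$, and $\log$ has base two. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide logarithmic factors. The field with two elements is $\FF_2$.

Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:pppo} treats PPPO. Section~\ref{sec:main} states the two bounds, Section~\ref{sec:hard} builds the hard instance, and Section~\ref{sec:con} concludes.

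\section{Related works}\label{sec:rel}

\noindent\textbf{Model-free RL and generalization}
Sun et al.\ \cite{sun} separate model-based from model-free RL exponentially. They use exponentially many states and restrict how the learner may observe them. Our separation is tabular and restricts only memory. Abbasi-Yadkori et al.\ \cite{abbasi} encode parities in MDPs with changing transitions to prove computational hardness, and we borrow the idea of accumulating a parity in the state. Yamin et al.\ \cite{yamin} study the memory that a generalist policy needs while acting, whereas we study the memory of the training procedure.

\noindent\textbf{Memory--sample lower bounds}
Raz \cite{raz16} proved that learning a $d$-bit parity needs $\Omega(d^2)$ bits or $2^{\Omega(d)}$ samples. This was extended to sparse parities \cite{krt}, and to every problem whose sample--hypothesis matrix is a two-source extractor \cite{raz17,grt18}. Later work covers two passes \cite{grt19}, constantly many passes \cite{ltwy} and, recently, the tight dependence on the number of passes \cite{passes} and on label noise \cite{lpn1,lpn2} for parities. The bounds of Brown, Bun and Smith \cite{bbs} apply to natural classes, but weaken as the sample size grows. The extractor criterion stops at $\widetilde O(SAH^2)$ on our instance (Remark~\ref{rem:ext}).

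Our proof takes two ideas from \cite{raz17,grt18}: stopping the learner when it becomes too well informed, and tracking a high moment of its overlap with a target. Running the passes in parallel comes from \cite{grt19,ltwy}, and we claim no novelty for the factor $1/p$ as such. The new ingredient is a potential that also accounts for all small sets of \emph{future} samples. It is similar in spirit to the level-by-level Fourier bounds of Kapralov and Krachun \cite{kk}. Reading a few random coordinates of a long secret and hashing them resembles locally computable extraction \cite{vadhan}.

\section{Preliminaries}\label{sec:pre}

\noindent\textbf{Contextual MDP}
We follow \cite{wang}. A context $c\sim C$ specifies an episodic MDP $\cM_c$ with stage-dependent transitions and rewards in $[0,1]$. All MDPs share the same $S$ states, $A$ actions, horizon $H$ and initial state $x_1$. Let $\bar V(\pi)=\EE_{c\sim C}V^\pi_{c,1}(x_1)$, and let $\pi^*$ maximize $\bar V$ over Markov policies. Since $\bar V$ is affine in each $\pi_h(\cdot|s)$, we take $\pi^*$ deterministic. The ZSG gap is
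\[
\SubOpt(\pi)=\bar V(\pi^*)-\bar V(\pi).
\]

\noindent\textbf{Offline data}
The environments $\cM_1,\dots,\cM_n$ are drawn independently from $C$. The dataset $\mathcal D_i$ contains $K$ independent trajectories of a behavior policy in $\cM_i$. This policy may depend on the environment.

\begin{definition}[Memory-bounded learner]\label{def:learner}
A \emph{$p$-pass learner with $M$ bits} has a state in $\{0,1\}^M$ and reads $\mathcal D_1,\dots,\mathcal D_n$ in this order, $p$ times. Each new state is an arbitrary function of the old state, the current dataset, and the indices of the pass and the environment. The output policy is an arbitrary function of the final state. All these functions may depend on a random seed, which is not charged to the memory.
\end{definition}

Only the information carried between environments is counted. Time and workspace within one environment are unlimited.

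\section{Offline RL with a single stored policy}\label{sec:pppo}

PPPO starts from the uniform policy and updates
\[
\pi_{i+1,h}(a|s)\propto\pi_{i,h}(a|s)\exp\big(\alpha\widehat Q^{\pi_i}_{i,h}(s,a)\big),\qquad \alpha=1/\sqrt{H^2n},
\]
where $\widehat Q^{\pi_i}_{i}$ is estimated from $\mathcal D_i$. It returns a uniformly random iterate. If the index of that iterate is drawn in advance, PPPO makes one pass and stores $O(SAH)$ numbers. According to \cite{wang}, its gap is $O(H\sqrt{\log A/n})$ plus an evaluation error.

\begin{proposition}\label{prop:pppo}
There is a contextual MDP with two contexts, $S=3$ and $A=H=2$ on which $\SubOpt(\pi^{\mathrm{PPPO}})\to0.35$ in probability as $n\to\infty$. This holds with exact evaluation, and whenever all estimated Q-values are within $1/16$ of the truth.
\end{proposition}
\begin{proof}See Appendix~\ref{app:pppo}.\end{proof}

The proof in \cite[Appendix B.2]{wang} telescopes KL divergences that are averaged over the state distribution of $\pi^*$ in $\cM_i$. That step is valid when the dynamics are shared, but in general the distribution changes with $i$. The next section shows that no other update rule with comparable memory can succeed.

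\section{The memory complexity of zero-shot generalization}\label{sec:main}

\subsection{Upper bound: sketched pessimistic empirical risk minimization}

PERM does not need an accurate model of each environment. One transition per state, action and stage is enough, because the noise averages out over environments. Algorithm~\ref{alg} uses this observation. It is an offline form of trajectory trees \cite{kmn} and PEGASUS \cite{pegasus}, with trajectories assembled from logged transitions as in \cite{fonteneau}.

\begin{algorithm}[h]
\caption{Sketched PERM}\label{alg}
\begin{algorithmic}[1]
\FOR{$i=1,\dots,n$ and every triple $(h,s,a)$}
\STATE Find the first trajectory of $\mathcal D_i$ that visits $(s,a)$ at stage $h$. Store its next state and a random bit whose mean is its reward. If there is no such trajectory, store a blank.
\ENDFOR
\STATE For deterministic Markov $\pi$, let $\widehat V_i(\pi)$ be the sum of the reward bits on the walk of $\pi$ from $x_1$ through the $i$-th table. The walk ends at the first blank.
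\RETURN $\widehat\pi\in\arg\max_\pi\sum_i\widehat V_i(\pi)$.
\end{algorithmic}
\end{algorithm}

Define the \emph{coverage error} $\Delta$ as the probability, over a context and its data, that the walk of $\pi^*$ meets a blank. If the behavior policies visit every triple that $\pi^*$ can reach with probability at least $\mu$, a union bound gives $\Delta\le SHe^{-K\mu}$.

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg} makes one pass and uses $nSAH\lceil\log(2S+1)\rceil$ bits. With probability at least $1-\delta$,
\[
\SubOpt(\widehat\pi)\le H\sqrt{\frac{2SH\ln A+2\ln(2/\delta)}{n}}+H\Delta .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C_0>0$ with the following property. For $A\ge2$, $S\ge C_0$ and $H\ge C_0\log S$, there is a finite family $\{C_\theta\}$ of context distributions such that:
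\begin{enumerate}
\item[(i)] all environments are deterministic and have the same reward function;
\item[(ii)] for each $\theta$, one deterministic Markov policy is optimal in every environment of $C_\theta$;
\item[(iii)] if $\theta$ is uniformly random and a $p$-pass learner with $M$ bits satisfies
\[
pM\le c_0S^2AH^2,\qquad \log(n+1)\le c_0H\min\{1,S/p\},
\]
then its output has $\SubOpt\ge H/5$ with probability at least $1-2^{-c_0SH}$.
\end{enumerate}
Part (iii) holds even if the learner reads the full description of $\cM_i$ in place of $\mathcal D_i$, and may output a history-dependent policy.
\end{theorem}
\begin{proof}See Section~\ref{sec:hard}.\end{proof}

A learner that reads $\cM_i$ can simulate any dataset whose behavior policy is a fixed function of $\cM_i$. The theorem therefore applies to such data for every $K$. Together, the two bounds give the following.

\begin{corollary}\label{cor}
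For a large absolute constant $C_1$, let $A\ge2$, $S\ge C_1$, $H\ge C_1\log(SA)$, $K\ge40SAH$ and $C_1SH\log A\le n\le2^{c_0H}-1$. Let $M^*$ be the least memory of a one-pass learner that achieves $\SubOpt\le H/10$ with probability $2/3$ on every instance with $\Delta\le1/20$. Then
\[
c_0S^2AH^2\le M^*\le O(S^2AH^2\log S\log A).
\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

\begin{remark}
Suppose numbers are stored with $b$ bits. In the setting of Corollary~\ref{cor}, a learner that keeps only policies or Q-tables needs $\Omega(SH/b)$ of them. A learner that merges the environments into tabular models, as in \cite[Appendix C]{wang}, needs $\Omega(H/b)$ models, whatever the merging rule.
\end{remark}

\begin{remark}
Some lower bound on $H$ is necessary. Only $O(A^H)$ entries of each table are reachable from $x_1$, so $\widetilde O(SHA^H)$ bits always suffice at this accuracy.
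\end{remark}

\section{A hard family of contextual MDPs}\label{sec:hard}

\subsection{Construction}

Each environment is a walk on an expander, with the vertices renamed at random in every layer. The state carries a bit, which each action may flip. The initial bit is chosen so that a hidden policy $\theta$ finishes with bit zero.

\noindent\textbf{Parameters}
For every perfect square $m$ there is an $8$-regular undirected multigraph on $m$ vertices whose nontrivial eigenvalues are at most $5\sqrt2$ in absolute value \cite[Theorem 8.2]{hlw}. A fixed power of it has degree $D\ge16$, a power of two, and its transition matrix $T$ satisfies $\|T-\frac1m\one\one^\top\|\le\lambda:=2^{-17}$. Let $m$ be the largest square with $2Dm+1\le S$, and number the vertices by $\ZZ_m$. Set
\[
L=\Big\lfloor\frac{H/2-1}{\log D}\Big\rfloor,\quad
A_0=D\max\{1,\lfloor A/D\rfloor\},\quad
j=\Big\lfloor\frac m{D^2}\Big\rfloor,\quad
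q=\Big\lfloor\frac{\lambda mA_0L}{16}\Big\rfloor .
\]
For large $C_0$ we have $L\ge32+\log m$, $j\ge1$ and $q\ge4$. Moreover $L=\Theta(H)$, $j=\Theta(S)$ and $q=\Theta(SAH)$. For $a\in[A_0]$, let $\gamma(v,a)$ be the neighbor of $v$ in \emph{direction} $a\bmod D$.

\noindent\textbf{Environments}
An environment is specified by a \emph{layout} $\sigma\in\ZZ_m^L$, a table $\xi\in\FF_2^{[L]\times\ZZ_m\times[A_0]}$ and a bit $b$. Its states are $x_1$ and the pairs $(u,z)\in\ZZ_m\times\FF_2$, where we call $u$ the \emph{label}. From $x_1$ every action leads to $(\sigma_1,b)$. Then come $L$ layers. In layer $h$, label $u$ stands for the vertex $v=u-\sigma_h$, and action $a\in[A_0]$ gives
\[
(u,z)\longmapsto\big(\gamma(v,a)+\sigma_{h+1},\ z+\xi(h,v,a)\big),\qquad \sigma_{L+1}:=0 .
\]
After layer $L$ the state is absorbing, and it pays $\one\{z=0\}$ in each of the remaining $R$ stages. All other rewards are zero, and unspecified transitions are self-loops.

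If $A\ge D$, the $A-A_0$ surplus actions copy action $1$. If $A<D$, each action in $[D]$ is spelled out in $\log D$ binary steps, with the prefix recorded in the state and surplus actions again treated as copies. In both cases the MDP has at most $S$ states and $R\ge H/2$. Every policy induces a history-dependent policy with actions in $[A_0]$, so we work with this action set.

\noindent\textbf{Context distributions}
Let $\Theta=[A_0]^{[L]\times\ZZ_m}$, with uniform law $\nu$. We identify $\theta\in\Theta$ with the Markov policy that plays $\theta(h,u)$ at $(u,z)$ in layer $h$. Its path under layout $\sigma$ is
\[
v_1=0,\qquad u_h=v_h+\sigma_h,\qquad a_h=\theta(h,u_h),\qquad v_{h+1}=\gamma(v_h,a_h).
\]
Let $y_\sigma(\theta)$ be the indicator vector of $\{(h,v_h,a_h):h\in[L]\}$. Under $C_\theta$, the layout $\sigma$ and the table $\xi$ are independent and uniform, and
\[
b=\langle\xi,y_\sigma(\theta)\rangle .
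\]
The policy $\theta$ always earns the maximum $R$. This proves parts (i) and (ii) of Theorem~\ref{thm:lower}. For part (iii) we need two properties of the family. The first is that one policy is good for very few $\theta$.

\begin{lemma}\label{lem:few}
For every history-dependent policy $\pi$, the set of $\theta$ with $\SubOpt(\pi)<H/5$ under $C_\theta$ has $\nu$-measure at most $2^{-jL/2}$.
\end{lemma}

The second is that a fresh path avoids every low-dimensional subspace, even when a constant fraction of $\theta$ is known.

\begin{lemma}\label{lem:avoid}
Let $\nu'$ be $\nu$ conditioned on the values of at most $j$ entries of $\theta$ in each layer. For a uniform layout $\sigma$,
\[
\EE_\sigma\max_{\dim W<q}\nu'\big(y_\sigma(\theta)\in W\big)\le2^{-L/5},
\]
where $W$ ranges over linear subspaces.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{remark}\label{rem:ext}
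The criterion of \cite{grt18} yields memory $\Omega(k\ell)$ if the label is nearly unbiased on every rectangle that contains a $2^{-k}$ fraction of the samples and a $2^{-\ell}$ fraction of the hypotheses. Fixing one layout and one path gives a constant rectangle with fractions $m^{-L}/2$ and $A_0^{-L}$. So either $k=\widetilde O(H)$ or $\ell=\widetilde O(H)$, and $k\ell=\widetilde O(SAH^2)$. The obstacle is that a trajectory reads only $H$ entries of a policy.
\end{remark}

\subsection{A memory--sample bound for local samples}\label{sec:general}

We overcome this obstacle by revealing all layouts to the learner and using the fact that different layouts read different entries. The argument applies to any finite set $\Theta$ with uniform law $\nu$ and any fixed maps $y_1,\dots,y_n:\Theta\to\FF_2^d$.

The samples $Z_i=(\xi_i,b_i)\in\FF_2^d\times\FF_2$ are independent. Under $\PP_\theta$, $\xi_i$ is uniform and $b_i=\langle\xi_i,y_i(\theta)\rangle$. Under $\PP_0$, $Z_i$ is uniform. Let $\PP$ and $\QQ$ be the joint laws in which $\theta\sim\nu$ and the samples follow $\PP_\theta$ and $\PP_0$, respectively.

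For $J\subseteq[n]$, write $\EE_J$ for conditional expectation under $\nu$ given $y_J=(y_i)_{i\in J}$. For $J\subseteq(i,n]$, define the function $\kappa_{i,J}=\max_{\dim W<q}\EE_J\one\{y_i\in W\}$ of $y_J$, where the maximum is pointwise. For $J\subseteq[n]$, put
\[
\omega_J=\prod_{i\in J}\kappa_{i,J\cap(i,n]},\qquad
\cE=\sum_{|J|=j}(\EE_\nu\omega_J)^{1/4}.
\]
The quantity $\cE$ is small if, among any $j$ of the $y_i$, most are hard to confine to a subspace given the later ones.

\begin{theorem}\label{thm:general}
Let $q\ge4$ and $j\ge1$ be integers, and let $\Lambda\ge\max\{(n+1)^j,(n+1)^p,2^{12pM/q}\}$. Consider a deterministic $p$-pass learner with $M$ bits that reads $Z_1,\dots,Z_n$. Every event $\cB$ determined by $\theta$ and the final state satisfies
\[
\PP(\cB)\le\Lambda^5\,\QQ(\cB)+33\Lambda^{-1}+4\Lambda^{14}\cE .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:general}.\end{proof}

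\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
Set $\Lambda=2^{jL/320}$. For small $c_0$, the assumptions on $M$ and $n$ imply the condition on $\Lambda$ in Theorem~\ref{thm:general}. Condition on the learner's seed and on the layouts $\sigma^1,\dots,\sigma^n$, and let $y_i=y_{\sigma^i}$. Let $\cB$ be the event that the output has gap less than $H/5$ under $C_\theta$. Under $\QQ$ the output is independent of $\theta$, so Lemma~\ref{lem:few} gives $\QQ(\cB)\le\Lambda^{-160}$.

We now average $\cE$ over the layouts. Conditioning on $y_J$ fixes exactly the entries of $\theta$ read by the paths in $J$, and there are at most $|J|$ of them per layer. For $J\subseteq(i,n]$ with $|J|<j$, Lemma~\ref{lem:avoid} therefore gives $\EE_{\sigma^i}\kappa_{i,J}\le2^{-L/5}$, for every $\theta$ and all other layouts. For $|J|=j$, integrate the layouts of $J$ in increasing order of index. This gives $\EE_\sigma\EE_\nu\omega_J\le2^{-jL/5}$. By Jensen's inequality,
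\[
\EE_\sigma\cE\le n^j2^{-jL/20}\le\Lambda^{-15}.
\]
Hence the learner achieves a gap below $H/5$ with probability at most $38/\Lambda\le2^{-c_0SH}$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:con}

In one pass and with subexponentially many environments, tabular ZSG costs $\widetilde\Theta(S^2AH^2)$ bits. Up to logarithms, nothing improves on keeping one transition per state, action and stage from each of about $SH$ environments. Three questions remain open. Our bounds differ by a factor $\log S\log A$. For a gap of $\epsilon H$, Theorem~\ref{thm:upper} pays a factor $\epsilon^{-2}$; the results on noisy parities \cite{lpn1,lpn2} suggest that this is necessary, but our lower bound covers only constant $\epsilon$. Finally, we do not know whether $p$ passes can actually save a factor $p$.

\appendix
\begin{center}\LARGE\textbf{Appendix}\end{center}

The remaining proofs are arranged as follows.
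\begin{itemize}
\item Appendix~\ref{app:first} proves Proposition~\ref{prop:pppo}, Theorem~\ref{thm:upper} and Corollary~\ref{cor}.
\item Appendix~\ref{app:lemmas} proves the two properties of the hard family.
\item Appendix~\ref{app:general} proves the general memory--sample bound.
\end{itemize}

\section{Results in Sections~\ref{sec:pppo} and~\ref{sec:main}}\label{app:first}

\subsection{Proof of Proposition~\ref{prop:pppo}}\label{app:pppo}

The states are $x_1,1,2$, and the context $c$ is uniform on $\{1,2\}$. From $x_1$, both actions pay nothing and lead to state $c$ with probability $0.9$ and to state $3-c$ otherwise. At stage two, the actions $(a_1,a_2)$ pay $(1/2,0)$ in state $c$ and $(0,1)$ in state $3-c$. A policy that plays $a_1$ with probability $t_s$ in state $s$ has value $0.1+0.175(t_1+t_2)$. The optimum is $0.45$.

Fix a state $s\in\{1,2\}$. The log-odds of $a_2$ against $a_1$ under $\pi_{i+1}$ are at least $\alpha(\Sigma_i-i/8)$, where $\Sigma_i$ is a sum of $i$ independent variables uniform on $\{-1/2,1\}$. These have mean $1/4$. With probability tending to one, the returned iterate has $i\ge n^{3/4}$ and $\Sigma_i-i/8\ge i/16$. Since $\alpha=1/(2\sqrt n)$, we get $t_1,t_2\to0$ in probability. \qed

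\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Each stored entry has $2S+1$ possible values, which gives the memory bound. For the analysis, fill every blank with a fresh draw from $\cM_i$, and let $\widetilde V_i(\pi)$ be the return of $\pi$ in the filled table.

Condition on $\cM_i$, on all $K$ trajectories up to their stage-$h$ actions, and on the filled table before stage $h$. This determines the pair $(s,a)$ of the walk at stage $h$, and which trajectory, if any, supplies its entry. In either case the next state in that entry has the true law, and the reward bit has the true mean. Hence $\EE\widetilde V_i(\pi)=\bar V(\pi)$.

We have $0\le\widehat V_i\le\widetilde V_i\le H$, and $\widehat V_i=\widetilde V_i$ unless the walk meets a blank. Thus $\EE\widehat V_i(\pi)\le\bar V(\pi)$ for every $\pi$, and $\EE\widehat V_i(\pi^*)\ge\bar V(\pi^*)-H\Delta$. By Hoeffding's inequality and a union bound, with probability $1-\delta$ all $A^{SH}$ empirical means are within $H\sqrt{\ln(2A^{SH}/\delta)/(2n)}$ of their expectations. Comparing $\widehat\pi$ with $\pi^*$ completes the proof. \qed

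\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}

For the upper bound, run Algorithm~\ref{alg} on the first $\lceil C_1SH\log A\rceil$ environments.

For the lower bound, use the family of Section~\ref{sec:hard} with $\pi^*=\theta$ and with behavior uniform on $[A_0]$. The joint law of $(\theta,\sigma,\xi,b)$ has density at most $2$ with respect to the law in which all four are independent and uniform. Under the latter law, the trajectory of $\theta$ is distributed as one more behavior trajectory. Therefore
\[
\EE_\nu\Delta\le2SAH\max_{\mu\in[0,1]}\mu(1-\mu)^K\le SAH/K\le1/40 .
\]
So at least half of all $\theta$ have $\Delta\le1/20$. A learner as in the corollary then succeeds with probability at least $1/3$ for uniform $\theta$. By Theorem~\ref{thm:lower}, it uses more than $c_0S^2AH^2$ bits. \qed

\section{Properties of the hard family}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:few}}

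Feed $\pi$ independent uniform states $(u_h,z_h)$ for $h\in[L]$. Let $\agr(\theta)$ be the probability that it plays $\theta(h,u_h)$ in every layer. We claim that under $C_\theta$,
\begin{equation}\label{eq:value}
\bar V(\pi)=\tfrac R2\big(1+\agr(\theta)\big).
\end{equation}
Fix $\sigma$ and an action sequence $a_1,\dots,a_L$, with vertices $v_h$ and path vector $y'$. Put $y=y_\sigma(\theta)$. The bits $z_1,\dots,z_{L+1}$ are the partial sums of the linear forms
\[
\langle\xi,y\rangle,\quad \xi(1,v_1,a_1),\quad\dots,\quad\xi(L,v_L,a_L).
\]
The first $L$ forms are linearly independent, because only the first of them involves layer $L$. So $z_1,\dots,z_L$ are independent and uniform. If $y=y'$, then $z_{L+1}=0$. Otherwise $y$ has a nonzero coordinate outside the support of $y'$. Then all $L+1$ forms are independent, and $z_{L+1}$ is uniform given the earlier bits.

For fixed actions, the map $\sigma\mapsto(u_h)_{h\le L}$ is a bijection, and $y=y'$ exactly when $a_h=\theta(h,u_h)$ for all $h$. Multiplying by the action probabilities of $\pi$ and summing over histories proves \eqref{eq:value}. Since $R\ge H/2$, a gap below $H/5$ requires $\agr(\theta)>1/5$.

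Next, $\EE_\nu\,\agr(\theta)^j$ is the probability that $j$ independent runs all agree with a common uniform $\theta$. Perform the runs one after another, revealing entries of $\theta$ as they are needed. At each step, the label has already appeared in that layer with probability at most $j/m$. If it has not, the action is correct with probability $1/A_0$. So
\[
\EE_\nu\,\agr(\theta)^j\le(j/m+1/A_0)^{jL}\le2^{-jL}.
\]
Markov's inequality gives $\nu(\agr>1/5)\le5^j2^{-jL}\le2^{-jL/2}$. \qed

\subsection{Proof of Lemma~\ref{lem:avoid}}

Call a step of the path \emph{fixed} if it reads one of the conditioned entries. Let $F$ be the event that more than $L/\log D$ steps are fixed. For each $\theta$, the labels $u_h$ are independent and uniform when $\sigma$ is uniform. As $j/m\le D^{-2}$,
\begin{equation}\label{eq:a1}
\EE_\sigma\nu'(F)\le2^L(D^{-2})^{L/\log D}=2^{-L}.
\end{equation}

Now fix $\sigma$ and a subspace $W$ with $\dim W<q$. Order the coordinates by increasing layer. A \emph{pivot} is the first nonzero coordinate of some nonzero vector in $W$. There are $\dim W$ pivots. Call $(h,v)$ \emph{rich} if at least $A_0/4$ of the coordinates $(h,v,\cdot)$ are pivots. There are at most $4q/A_0\le\lambda mL/4$ rich pairs. Hence at most $L/4$ layers contain more than $\lambda m$ of them. Let $E$ be the event that the path visits at least $L/2$ rich pairs.

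\noindent\textbf{Paths with many rich pairs}
On $E$, the path is at a rich vertex in each of at least $L/4$ layers that have at most $\lambda m$ rich vertices. If $\Pi,\Pi'$ are coordinate projections onto sets of size at most $\lambda m$, then $\|\Pi T^t\Pi'\|\le2\lambda$ for all $t\ge1$. A union bound over the set of layers shows that the simple random walk from vertex $0$ satisfies $E$ with probability at most
\[
2^L\sqrt m\,(2\lambda)^{L/4-1}\le2^{-2L}.
\]
The sequence of directions determines both $E$ and $F$. A sequence outside $F$ has $\nu'$-probability at most $D^{-L+L/\log D}=2^LD^{-L}$. Therefore
\begin{equation}\label{eq:a2}
\nu'(E\cap F^c)\le2^{-L}.
\end{equation}

\noindent\textbf{Paths with few rich pairs}
Given the path before layer $h$, call an action \emph{allowed} if the resulting path vector agrees on layers $1,\dots,h$ with some vector of $W$. Suppose $a\ne a'$ are both allowed. The difference of the two vectors of $W$ vanishes before layer $h$, and its support in layer $h$ is $\{(h,v_h,a),(h,v_h,a')\}$. One of these two coordinates is therefore a pivot. So at most one allowed action is not a pivot, and at a pair that is not rich at most $1+A_0/4\le A_0/2$ actions are allowed.

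Outside $E\cup F$, at least $L/4$ steps are neither rich nor fixed. At each such step the action is uniform given the past, so it is allowed with probability at most $1/2$. If $y_\sigma(\theta)\in W$, every action on the path is allowed. Thus
\begin{equation}\label{eq:a3}
\nu'\big(\{y_\sigma(\theta)\in W\}\cap E^c\cap F^c\big)\le2^{-L/4}.
\end{equation}
The event $F$ does not depend on $W$. Adding \eqref{eq:a1}--\eqref{eq:a3} gives the bound $3\cdot2^{-L/4}\le2^{-L/5}$. \qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Let $\chi_i(\theta)=(-1)^{b_i+\langle\xi_i,y_i(\theta)\rangle}$. The law of $Z_i$ under $\PP_\theta$ has density $1+\chi_i(\theta)$ with respect to $\PP_0$. We write $\EE_0$ and $\|\cdot\|_q$ for the expectation and the $L^q$ norm under $\PP_0$.

\subsection{The potential}

For $f:\Theta\to[0,\infty)$, define
\[
N_J(f)=\big\|\omega_J^{1/4}\,\EE_Jf\big\|_{L^{4/3}(\nu)},\qquad
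\Phi_i(f)=\sum_{J\subseteq(i,n],\ |J|<j}N_J(f).
\]
These functionals are convex and nondecreasing in $f$, and $\Phi_i(f)\ge N_\emptyset(f)=\EE_\nu f$. The term $N_J$ accounts in advance for the mass that $f$ could gain from the future samples in $J$.

\begin{lemma}\label{lem:step}
For fixed $f\ge0$ and $J\subseteq(i,n]$,
\[
\big\|N_J\big(f(1+\chi_i)\big)\big\|_q\le N_J(f)+N_{J\cup\{i\}}(f).
\]
\end{lemma}
\begin{proof}
Let $w$ be a finite nonnegative measure on $\FF_2^d$. For given $b$, the equations $\langle\xi,y^r\rangle=b$, $r\in[q]$, all hold with probability at most $2^{-\operatorname{rank}(y^1,\dots,y^q)}$. Hence
\begin{align*}
\EE_0\Big(\sum_yw(y)\big(1+(-1)^{b+\langle\xi,y\rangle}\big)\Big)^q
&\le\sum_{y^1,\dots,y^q}\ \prod_{r=1}^qw(y^r)\Big(1+\one\big\{y^r\in\operatorname{span}(y^1,\dots,y^{r-1})\big\}\Big)\\
&\le\Big(w(\FF_2^d)+\max_{\dim W<q}w(W)\Big)^q,
\end{align*}
where we sum over $y^q$ first, then over $y^{q-1}$, and so on. For each value of $y_J$, apply this to $w(y)=\EE_J[f\one\{y_i=y\}]$. By H\"older's inequality,
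\[
w(W)=\EE_J\big[\one\{y_i\in W\}\,\EE_{J\cup\{i\}}f\big]\le\kappa_{i,J}^{1/4}\big(\EE_J(\EE_{J\cup\{i\}}f)^{4/3}\big)^{3/4}.
\]
Therefore, pointwise on $\Theta$,
\[
\big\|\EE_J[f(1+\chi_i)]\big\|_q\le\EE_Jf+\kappa_{i,J}^{1/4}\big(\EE_J(\EE_{J\cup\{i\}}f)^{4/3}\big)^{3/4}.
\]
Multiply by $\omega_J^{1/4}$ and take the $L^{4/3}(\nu)$ norm. Since $q\ge4/3$, Minkowski's integral inequality shows that the left side becomes at least $\|N_J(f(1+\chi_i))\|_q$. Since $\omega_J\kappa_{i,J}=\omega_{J\cup\{i\}}$ is a function of $y_J$, the two terms on the right have norms $N_J(f)$ and $N_{J\cup\{i\}}(f)$.
\end{proof}

\subsection{One pass}

Consider any one-pass program: $X_0$ is fixed, and $X_i$ is a function of $(i,X_{i-1},Z_i)$. Let $\tau=\Lambda^5$ and $\rho_0=\widehat\rho_0=1$. Define recursively
\begin{align*}
\widehat\rho_i(X,\theta)&=\EE_0\big[\rho_{i-1}(X_{i-1},\theta)(1+\chi_i(\theta))\,\big|\,X_i=X\big],\\
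G_{i,X}&=\{\theta:\widehat\rho_i(X,\theta)>\tau\},\qquad
\rho_i(X,\theta)=\widehat\rho_i(X,\theta)\one\{\theta\notin G_{i,X}\}.
\end{align*}
Then $\rho_i\le\tau$ and $\widehat\rho_i\le2\tau$. We say that the run \emph{stops} at the first $i$ with $\theta\in G_{i,X_i}$. This is only a device of the analysis and does not change the program. By induction on $i$,
\begin{equation}\label{eq:lr}
\PP_\theta(X_i=X,\ \text{no stop before }i)=\PP_0(X_i=X)\,\widehat\rho_i(X,\theta).
\end{equation}

\begin{lemma}\label{lem:one}
For every $t\in[n]$ and every state $X$ with $w=\PP_0(X_t=X)>0$,
\[
\nu(G_{t,X})\le w^{-4/q}\big(16\Lambda^{-16}+2\cE\big).
\]
\end{lemma}
\begin{proof}
Fix $G=G_{t,X}$, and let $\phi_i=\|\Phi_i(\one_G\,\widehat\rho_i(X_i,\cdot))\|_q$. There are at most $(n+1)^j\le\Lambda$ sets $J$ of size less than $j$. Each has $N_J(\one_G)\le\nu(G)^{3/4}$, because $\omega_J\le1$. So $\phi_0\le\Lambda\nu(G)^{3/4}$.

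Let $f=\one_G\,\rho_{i-1}(X_{i-1},\cdot)$. Under $\PP_0$ it is independent of $Z_i$. Convexity of $\Phi_i$ and conditional Jensen's inequality give $\phi_i\le\|\Phi_i(f(1+\chi_i))\|_q$.

Condition on $X_{i-1}$ and sum Lemma~\ref{lem:step} over the sets $J$ in $\Phi_i$. The resulting terms are those of $\Phi_{i-1}(f)$, together with $N_J(f)$ for $|J|=j$ and $\min J=i$. Since $f\le\tau$, each of the latter is at most $\tau(\EE_\nu\omega_J)^{1/4}$. Using $\rho_{i-1}\le\widehat\rho_{i-1}$ and monotonicity, we obtain
\[
\phi_i\le\phi_{i-1}+\tau\sum_{|J|=j,\ \min J=i}(\EE_\nu\omega_J)^{1/4}.
\]
On the event $X_t=X$ we have $\Phi_t(\one_G\widehat\rho_t)\ge\tau\nu(G)$. Consequently
\[
w^{1/q}\tau\nu(G)\le\phi_t\le\Lambda\nu(G)^{3/4}+\tau\cE .
\]
One of the two terms on the right is at least half of the left side. So either $\nu(G)\le w^{-4/q}(2\Lambda/\tau)^4$ or $\nu(G)\le2w^{-1/q}\cE$. Both imply the claim.
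\end{proof}

\subsection{Several passes}

Let $Y_i^k$ be the vector of the learner's states after sample $i$ in passes $1,\dots,k$. Put
\[
\zeta=33\Lambda^{-2}+4\Lambda^{13}\cE,\qquad\varepsilon_0=0,\qquad\varepsilon_k=n(\varepsilon_{k-1}+\zeta).
\]
We prove by induction on $k\le p$ that, for every $s\in[n]$ and every event $\cB$ determined by $(\theta,Y_s^k,Y_n^k)$,
\begin{equation}\label{eq:ind}
\PP(\cB)\le\tau\,\QQ(\cB)+\varepsilon_k .
\end{equation}
Since $\varepsilon_p\le(n+1)^p\zeta\le\Lambda\zeta$, the case $k=p$ is the theorem. The case $k=0$ is trivial. Fix $k\ge1$ and $s$.

\noindent\textbf{Running the passes in parallel}
A \emph{guess} $g$ is a candidate value for $Y_n^{k-1}$. It supplies starting states for passes $2,\dots,k$, so all $k$ passes can be simulated together in one pass. Let $X_i^g$ consist of the $k$ simulated states after sample $\min(s,i)$ and after sample $i$. This is a one-pass program, with its own $\widehat\rho^{\,g}_i$, $G^g_{i,X}$ and stopping rule.

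By induction over the passes, $g$ equals $Y_n^{k-1}$ if and only if the first $k-1$ simulated passes end at $g$. We say that the learner stops at $i$ if the program of the correct guess does.

A value $X$ of $(Y_s^k,Y_n^k)$ contains a guess $g$, and the events $\{(Y_s^k,Y_n^k)=X\}$ and $\{X_n^g=X\}$ coincide. By \eqref{eq:lr},
\[
\PP_\theta\big((Y_s^k,Y_n^k)=X,\ \text{no stop}\big)\le\tau\,\PP_0\big((Y_s^k,Y_n^k)=X\big).
\]
Hence $\PP(\cB)\le\tau\QQ(\cB)+\sum_i\PP(\text{stop at }i)$. It remains to bound each summand by $\varepsilon_{k-1}+\zeta$.

\noindent\textbf{The samples after time $i$}
Let $\cR(Y,g)$ be the event that the first $k-1$ passes, placed in the states $Y$ after sample $i$, end in the states $g$. It depends only on $Z_{i+1},\dots,Z_n$. Define
\[
\beta=\frac{\PP_\theta(\cR(Y,g))}{\PP_0(\cR(Y,g))}\quad\text{evaluated at }(Y,g)=(Y_i^{k-1},Y_n^{k-1}).
\]
The event $\{(Y_i^{k-1},Y_n^{k-1})=(Y,g)\}$ is the intersection of $\cR(Y,g)$ with an event on $Z_1,\dots,Z_i$. So $\EE_0\beta$ is the total probability of these events when the first $i$ samples follow $\PP_0$ and the rest follow $\PP_\theta$. The events form a partition, so $\EE_0\beta=1$ for every $\theta$. Markov's inequality and \eqref{eq:ind} for $k-1$, with $i$ in place of $s$, give
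\begin{equation}\label{eq:back}
\PP(\beta>\Lambda^7)\le\tau\Lambda^{-7}+\varepsilon_{k-1}=\Lambda^{-2}+\varepsilon_{k-1}.
\end{equation}

\noindent\textbf{The samples up to time $i$}
For a guess $g$ and a value $X$ of $X_i^g$, let $Y$ be the current states of the first $k-1$ passes in $X$. The event that $g$ is correct and $X_i^g=X$ equals $\{X_i^g=X\}\cap\cR(Y,g)$. Its $\PP_0$-probability is
\[
w(g,X)=\PP_0(X_i^g=X)\,\PP_0(\cR(Y,g)).
\]
These numbers form a probability vector on at most $2^{3pM}$ pairs. By concavity, $\sum_{g,X} w(g,X)^{1-4/q}\le2^{12pM/q}\le\Lambda$.

Under $\PP_\theta$, the event $\cR(Y,g)$ is independent of the first $i$ samples. We use \eqref{eq:lr} and $\widehat\rho^{\,g}_i\le2\tau$, and then Lemma~\ref{lem:one} with $\PP_0(X_i^g=X)\ge w(g,X)$:
\begin{align*}
\PP(\text{stop at }i,\ \beta\le\Lambda^7)
&\le2\tau\Lambda^7\sum_{g,X}w(g,X)\,\nu(G^g_{i,X})\\
&\le2\Lambda^{13}\big(16\Lambda^{-16}+2\cE\big)=32\Lambda^{-3}+4\Lambda^{13}\cE .
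\end{align*}
Adding \eqref{eq:back} gives $\PP(\text{stop at }i)\le\varepsilon_{k-1}+\zeta$. This completes the induction. \qed

\end{document}
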